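# Wavelet thresholding by posterior medians: the sharp price of changing the loss

Claude

*Autonomous unpublished manuscript*

**Summary.** Abramovich, Sapatinas and Silverman obtained a wavelet thresholding rule by taking the posterior median of each coefficient. This is the Bayes rule for weighted sums of absolute coefficient errors. Working in the Gaussian sequence model, we determine how much of that optimality survives a change of loss. If the coefficients are independent and symmetric *a priori*, the prior-averaged risk of the rule is at most twice the Bayes risk, in every norm and at every sample size. No estimator has a better universal constant: for suitable priors in their family, and along a sequence of sample sizes, any estimator that is nearly Bayes in $L^2$ loses a factor close to 2 in the supremum norm. For the sparse priors of the family, the factor tends to 1 under $L^1$-loss on the function or on a derivative. For dependent priors that are invariant under sign changes, the sharp constant for the median is 4. Conditionally on the data, its worst case factor in the supremum norm, over independent priors, has exact order $\sqrt{\log n}$. The results on particular function norms assume a compactly supported wavelet of sufficient regularity.

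*Keywords*: Bayes risk; Contraction principle; Lower bounds; Posterior median; Supremum norm; Thresholding; Wavelet transform

## 1. Introduction

Suppose that a function is observed at $n$ equally spaced points in Gaussian white noise, and is to be recovered from its empirical wavelet coefficients. Abramovich, Sapatinas and Silverman (1998), referred to below as ASS, gave each coefficient an independent prior that mixes a normal distribution with an atom at 0. Posterior means, used by Chipman *et al.* (1997) and Clyde *et al.* (1998), shrink the coefficients without removing any. ASS showed that posterior medians give a true thresholding rule.

Their justification depends on one type of loss. The median is the Bayes rule for weighted $l^1$-norms of the coefficients, and these are equivalent to the Besov norms $B^s_{1,1}$. A fitted curve, however, is also used to read off peak heights, slopes and integrals, and the argument says nothing about such losses. It does not even cover the $L^1$-norm of the function. Over $J$ levels, $\sum_{j,k}2^{-j/2}\psi_{jk}$ has $L^1$-norm at most $\sqrt J$, whereas its $B^0_{1,1}$ sequence norm is $J$.

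Later theory has mainly concerned frequentist rates for specified losses. Abramovich *et al.* (2004) and Pensky (2006) studied Bayesian wavelet estimators under squared error, and Lian (2007) transferred $L^2$-rates from the posterior to its median. Johnstone and Silverman (2005) covered a range of Besov losses with empirical Bayes medians, and Ray (2017) used the median in the supremum norm. The nearest bounds with explicit constants that we know of come from facility location. There Gravin and Jia (2025) showed that the co-ordinatewise median is within a factor of at most 3 of the best centre in $l^q$-norms. That conclusion concerns norms which depend only on the absolute values of the co-ordinates, and most function norms are not of this kind.

In this paper we compare the median with the exact Bayes rule for an arbitrary norm. The latter is usually intractable and need not act term by term. We prove that the median loses at most a factor 2, whatever the norm. We then prove a matching lower bound for *all* estimators, using only the prior of ASS and the $L^2$- and supremum norms. Thus the thresholding rule of ASS has the best guarantee across losses that any procedure can have.

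Section 2 sets out the model. Section 3 gives the upper and lower bounds, and shows that the median is asymptotically exact for true $L^1$-losses. Section 4 treats dependence between coefficients, a topic that ASS proposed for further study. Section 5 considers risks conditional on the data, and Section 6 contains some remarks. All proofs are in Appendix A.

## 2. The model

### 2.1. Wavelet coefficients

Let $\psi$ be a real, continuous, compactly supported orthonormal wavelet. Let $\psi_{jk}$, for $j\ge0$ and $0\le k<2^j$, be the periodized system on $[0,1]$. There are constants $S$ and $C$ such that, at each point $t$, at most $S$ wavelets of any level are non-zero and

$$\sum_k|\psi_{jk}(t)|\le C2^{j/2}. \tag{1}$$

Beyond a fixed level periodization causes no overlap, and then $\|\psi_{jk}\|_\infty=2^{j/2}\|\psi\|_\infty$. Throughout, $c$ and $C$ denote positive constants that depend only on $\psi$ and may change from line to line.

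Let $n=2^J$ and measure the coefficients in units of the noise level. We observe

$$X_{jk}=\theta_{jk}+Z_{jk},\qquad 0\le j<J,\quad 0\le k<2^j, \tag{2}$$

where the $Z_{jk}$ are independent $N(0,1)$ variables, independent of $\theta$. The function to be estimated is $\sum\theta_{jk}\psi_{jk}$, up to a scale factor that cancels from ratios of risks. We omit the scaling coefficient and do not consider discretization error.

### 2.2. The prior

In these units the prior of ASS makes the coefficients independent, with

$$\theta_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta(0),\qquad \tau_j^2=c_1n2^{-\alpha j},\qquad \pi_j=\min(1,c_22^{-\beta j}). \tag{3}$$

Here $\alpha,\beta\ge0$ and $c_1,c_2>0$. Holding these four numbers fixed corresponds to observing one random function with increasing precision.

Put $v_j=\tau_j^2/(1+\tau_j^2)$. Given $X_{jk}=x$, the posterior is a mixture of $N(v_jx,v_j)$ and $\delta(0)$. The odds in favour of the normal component are

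$$\frac{\pi_j}{1-\pi_j}\,(1+\tau_j^2)^{-1/2}\exp(v_jx^2/2). \tag{4}$$

### 2.3. Losses

Write $i$ for a generic index in a finite set. Let the $e_i$ be arbitrary elements of a separable Banach space $\mathbb B$, and put

$$g=\sum_i\theta_ie_i,\qquad \hat g=\sum_i m_ie_i .$$

Here $m_i$ is the posterior median of $\theta_i$, taken as the midpoint of the interval of medians if it is not unique. For prior (3) and $e_i=\psi_{jk}$, this is the estimator of ASS. Other choices of $e_i$ give derivatives, point values or any other linear image of the function.

An *estimator* $\tilde g$ is any measurable function of $X$ with values in $\mathbb B$. It need not lie in the span of the $e_i$. Its risk and the Bayes risk are

$$R(\tilde g)=E\|g-\tilde g\|,\qquad R^*=\inf_{\tilde g}R(\tilde g),$$

where the expectation is over both $\theta$ and $X$. A subscript 2 or $\infty$ means that $e_i=\psi_{jk}$ and that the norm is the $L^2$- or supremum norm.

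## 3. The posterior median under an arbitrary norm

### 3.1. An upper bound

*Theorem 1.* Suppose that the pairs $(\theta_i,X_i)$ are independent, and that each has the same distribution as $(-\theta_i,-X_i)$. Then, for every estimator $\tilde g$ and every continuous, even, convex function $F:\mathbb B\to[0,\infty)$,

$$E\,F(g-\hat g)\le E\,F\{2(g-\tilde g)\}. \tag{5}$$

In particular $R(\hat g)\le2R^*$ for every norm. Furthermore, for all $t>0$,

$$P(\|g-\hat g\|>2t)\le4\,P(\|g-\tilde g\|>t). \tag{6}$$

The hypothesis holds in model (2) for every independent symmetric prior, and so for all values of the hyperparameters in (3).

*Remark 1.* A random draw from the posterior also has risk at most $2R^*$, by the triangle inequality, an argument familiar from nearest neighbour methods (Cover and Hart, 1967). The posterior mean inherits this bound by Jensen's inequality. That reasoning works separately for each data vector. No such proof is possible for the median, as theorem 5 will show.

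*Remark 2.* Inequality (6) extends the comparison to every increasing function of a norm, including bounded losses. It also forces exact zeros. Take one coefficient with prior $\pi N(0,1)+(1-\pi)\delta(0)$, compare with $\tilde g=0$, and let $t\downarrow0$. A rule satisfying (6), with any fixed constants in place of 2 and 4, must then equal 0 with probability $1-O(\pi)$. The posterior mean is almost surely non-zero, so it satisfies no universal inequality of this form.

### 3.2. A lower bound for all estimators

*Theorem 2.* Let $0<\gamma\le\frac14$, and take prior (3) with

$$\alpha=4,\qquad\beta=1-\gamma^2,\qquad c_1=\gamma^{-2},\qquad c_2=1 .$$

Let $n\to\infty$ through any set of powers of 16. If $\tilde g_n$ are estimators with values in $C[0,1]$ and $R_2(\tilde g_n)\le n^{\gamma/8}R_2^*$, then

$$\liminf\frac{R_\infty(\tilde g_n)}{R_\infty^*}\ge2-C\gamma .$$

Consequently every sequence of estimators with values in $C[0,1]$ satisfies

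$$\liminf\,\max\left\{\frac{R_2(\tilde g_n)}{R_2^*},\ \frac{R_\infty(\tilde g_n)}{R_\infty^*}\right\}\ge2-C\gamma .$$

Since $\gamma$ can be arbitrarily small, the constant in theorem 1 is sharp, and no other procedure can lower it. The obstruction is strong: an appreciable improvement in the supremum norm costs a power of $n$ in $L^2$.

The conflict arises from empirical coefficients a little below the threshold. Nearly all of them are noise, but a few are signal. A good $L^2$-estimator must discard nearly all of them, and so it misses some peak entirely. A good estimator for the supremum norm keeps each of them at about half its height.

### 3.3. True $L^1$-losses

ASS motivated the median by $L^1$-losses on the function and its derivatives. Although the norms are not equivalent to weighted $l^1$-norms, the motivation is asymptotically exact whenever the prior is sparse.

*Theorem 3.* Let $\psi$ have $r\ge0$ continuous derivatives. Take $\mathbb B=L^1[0,1]$ and $e_{jk}=\psi_{jk}^{(r)}$. For prior (3) with fixed hyperparameters and $\beta>0$,

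$$R(\hat g)/R^*\to1\qquad\text{as } n\to\infty .$$

## 4. Dependent coefficients

Call a joint distribution of $(\theta,X)$ *sign invariant* if it is unchanged when any one pair $(\theta_i,X_i)$ is replaced by its negative. The magnitudes of the coefficients may then be arbitrarily dependent. Examples are the hidden Markov models of Crouse *et al.* (1998) with centred components, and model (2)–(3) with proper priors on the hyperparameters or on the noise level. The median $m_i$ is now computed given all the data.

*Theorem 4.* For a sign invariant model, with $F$ and $\tilde g$ as in theorem 1,

$$E\,F(g-\hat g)\le E\,F\{4(g-\tilde g)\}.$$

In particular $R(\hat g)\le4R^*$ for every norm. The constant 4 cannot be reduced, even for standard Gaussian noise and priors that are finite mixtures of independent symmetric priors.

So a single discrete hyperparameter can raise the constant from 2 to 4, and no further sign invariant dependence can raise it again.

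## 5. Risks conditional on the data

One might ask for a guarantee that holds for each data vector. For the supremum norm there is no such guarantee with a bounded constant.

*Theorem 5.* Let $\psi$ be Hölder continuous, let $J\ge4$, and take $e_{jk}=\psi_{jk}$ in model (2).

(a) For every independent prior and every data vector $x$,

$$E(\|g-\hat g\|_\infty\mid X=x)\le C\sqrt{\log n}\,\inf_{f\in C[0,1]}E(\|g-f\|_\infty\mid X=x).$$

(b) For prior (3) with $\alpha=\beta=1$, $c_1=1/n$ and $c_2=2$, there is a data vector for which the reverse inequality holds with $c$ in place of $C$.

At unit noise level, the hyperparameters in part (b) are those of Fig. 2(c) of ASS. The unfavourable data lie at the threshold at many levels above one location, with their signs aligned. Theorem 1 is possible because, on average over the data, those signs are independent.

## 6. Concluding remarks

For independent symmetric priors, a thresholding rule derived from one convenient loss is within a factor 2 of optimal for all norms at once, and no estimator has a smaller universal factor.

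These results evaluate the median under the prior from which it is computed. They are not minimax statements, and they do not cover plug-in estimates of the hyperparameters. We do not claim that the factor 4 in inequality (6) is sharp. The extremal prior and norm in theorem 4 are constructed for the purpose. For centred hidden Markov trees we know only that the best constant lies between 2 and 4.

## Appendix A: Theoretical details

Throughout, $\varepsilon_i$ and $\eta_i$ denote independent random signs. We use two elementary facts about an even convex function $F$.

First, the function

$$\bar F(b)=E\,F\Big(\sum_i\eta_ib_ie_i\Big)$$

is convex and is even in each co-ordinate. It is therefore non-decreasing in each $|b_i|$.

Second, let $T$ be a symmetric random element and let $u$ be fixed. Since $2T=(u+T)-(u-T)$,

$$E\,F(T)\le E\,F(u+T),\qquad P(\|T\|>t)\le2P(\|u+T\|>t). \tag{7}$$

We also use Kahane's contraction principle (Ledoux and Talagrand (1991), theorem 4.4). If $|b_i|\le b_i'$ for all $i$, then

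$$P\Big(\Big\|\sum\eta_ib_ie_i\Big\|>t\Big)\le2P\Big(\Big\|\sum\eta_ib_i'e_i\Big\|>t\Big). \tag{8}$$

### A.1. Proof of theorem 1

We split each posterior into two-point distributions by pairing opposite quantiles. Decompositions of this kind are known from the theory of concentration functions; see Aizenman *et al.* (2009).

Let $Q_i(x,\cdot)$ be the quantile function of $\theta_i$ given $X_i=x$. Let the $U_i$ be uniform on $(0,\frac12)$, independent of each other, of $X$ and of the signs. Define $\mu_i$ and $h_i\ge0$ by

$$\mu_i-h_i=Q_i(X_i,U_i),\qquad\mu_i+h_i=Q_i(X_i,1-U_i).$$

Setting $\theta_i=\mu_i+\varepsilon_ih_i$ reproduces the joint distribution of $(\theta,X)$. The median lies between the paired quantiles, so

$$|\mu_i-m_i|\le h_i,\qquad|\theta_i-m_i|\le2h_i. \tag{9}$$

Put $T=\sum\varepsilon_ih_ie_i$. Given $(X,U)$, the error $g-\tilde g$ is a fixed vector plus the symmetric element $T$. By (7),

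$$E\,F(2T)\le E\,F\{2(g-\tilde g)\},\qquad P(\|T\|>t)\le2P(\|g-\tilde g\|>t). \tag{10}$$

Now let $D_i=\theta_i-m_i$. By symmetry, $Q_i(-x,u)=-Q_i(x,1-u)$ for almost all $(x,u)$. Hence the measure-preserving map $(X_i,U_i,\varepsilon_i)\mapsto(-X_i,U_i,-\varepsilon_i)$ almost surely fixes $h_i$ and changes the sign of $D_i$. The pairs $(D_i,h_i)$ are independent, so $(D_i,h_i)_i$ has the same distribution as $(\eta_iD_i,h_i)_i$. By (9),

$$E\,F(g-\hat g)=E\,\bar F(D)\le E\,\bar F(2h)=E\,F(2T).$$

Similarly, (8) applied conditionally on $(D,h)$ gives $P(\|g-\hat g\|>2t)\le2P(\|T\|>t)$. Combining these two bounds with (10) proves the theorem. ∎

### A.2. Proof of theorem 2

Write $n=16^l$, $M=2^l$, $L=\sqrt{2\log M}$ and $K=\|\psi\|_\infty$. Then

$$\gamma\tau_j=4^{l-j},\qquad2^j\pi_j=2^{\gamma^2j}.$$

The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\gamma$, but $C$ does not.

*Step 1: the Bayes risk in $L^2$.* Apply hard thresholding at $L$ on levels $j\le l$, and estimate by 0 on higher levels. The expected squared error has three parts. The zero coefficients with $j\le l$ contribute at most $2M\,E\{Z^2I(|Z|>L)\}=O(L)$. The non-zero ones contribute at most $E(L+|Z|)^2\sum_{j\le l}2^{\gamma^2j}$. The higher levels contribute at most $\sum_{j>l}2^{\gamma^2j}\tau_j^2=O(M^{\gamma^2})$. Therefore

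$$R_2^*=O(LM^{\gamma^2/2}). \tag{11}$$

*Step 2: the Bayes risk in the supremum norm.* Let $a_{jk}$ be the result of soft thresholding $X_{jk}$ at $L/2$ if $j\le l$, and let $a_{jk}=0$ if $j>l$. Define

$$V_{jk}=\begin{cases}L/2,&\theta_{jk}\ne0,\\(|Z_{jk}|-L/2)_+,&\theta_{jk}=0,\end{cases}\qquad\qquad w_j=\begin{cases}2^{(j-l)/2},&j\le l,\\2^{1-3(j-l)/2},&j>l.\end{cases}$$

Note that $w_j\le1$. Also put

$$\xi_j=\max_k|Z_{jk}|\,I(\theta_{jk}\neq0)\quad(j\le l),\qquad\quad\xi_j=\max_k(|\theta_{jk}|-\gamma\tau_jL)_+\quad(j>l).$$

Checking zero and non-zero coefficients separately gives, at every level,

$$|\theta_{jk}-a_{jk}|\le2^{(l-j)/2}w_jV_{jk}+\xi_j .$$

Divide $[0,1]$ into $M$ equal intervals $B$. Let $Y_B=\sum w_jV_{jk}$, summed over the wavelets whose supports meet $B$. The finitely many levels affected by periodization contribute $O(L)$ to the risk. Using (1),

$$R_\infty^*\le K\sqrt M\,E\max_BY_B+C\sum_j2^{j/2}E\xi_j+O(L). \tag{12}$$

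To bound $E\xi_j$, replace the maximum of the excesses over a level by their sum, and use $E(|Z|-\gamma L)_+\le e^{-\gamma^2L^2/2}=M^{-\gamma^2}$. This gives

$$E\xi_j\le\gamma L+1\quad(j\le l),\qquad\quad E\xi_j\le\tau_j2^{\gamma^2(j-l)}\quad(j>l).$$

So the middle term of (12) is at most $C\gamma L\sqrt M+O(\sqrt M)$.

For the first term, $E\exp\{L(|Z|-L/2)_+\}\le1+e^{-L^2/2}Ee^{L|Z|}\le3$. Hence

$$E\exp(LV_{jk})\le3+\pi_jM\le4M^{\gamma^2}2^{(l-j)_+}.$$

Since $w_j\le1$, Jensen's inequality gives $E\exp(Lw_jV_{jk})\le\{E\exp(LV_{jk})\}^{w_j}$. The $V_{jk}$ are independent, and at most $C2^{(j-l)_+}$ supports at level $j$ meet $B$. Thus

$$\log E\exp(LY_B)\le C\sum_j2^{(j-l)_+}w_j\{\gamma^2\log M+2+(l-j)_+\}\le C(\gamma^2\log M+1).$$

It follows that

$$E\max_BY_B\le L^{-1}\log\sum_BE\exp(LY_B)\le\tfrac12L(1+C\gamma^2)+o(1).$$

Substituting in (12),

$$R_\infty^*\le KL\sqrt M\,\{\tfrac12+C\gamma+o(1)\}. \tag{13}$$

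*Step 3: a good $L^2$-estimator is large at few locations.* Replacing $\psi$ by $-\psi$ if necessary, choose a closed interval $\Delta$, with length $0<|\Delta|<1$, on which $\psi\ge(1-\gamma)K$. The intervals $\Delta_k=(k+\Delta)/M$, taken modulo 1, are disjoint. Write

$$g-\tilde g_n=g_l-f,\qquad g_l=\sum_k\theta_{lk}\psi_{lk}.$$

The function $f$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by $X$ and the coefficients at levels other than $l$. Given $\mathcal G$, the $\theta_{lk}$ are independent and have their usual posteriors.

Let $y=1-\gamma$, and define the $\mathcal G$-measurable sets

$$H=\{k:|f|>\sqrt M\text{ throughout }\Delta_k\},\qquad W=\{k:yL\le X_{lk}\le yL+1\}.$$

We have $|H|\,|\Delta|\le\|f\|_2^2$. Since $n^{\gamma/8}=M^{\gamma/2}$, the hypothesis and (11) give

$$E\|f\|_2\le R_2(\tilde g_n)+E\|g_l\|_2=O(LM^{(\gamma+\gamma^2)/2}).$$

Hence $|H|=O_P(L^2M^{\gamma+\gamma^2})$.

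The count $|W|$ is binomial. Its mean is at least $M^{1-y^2-o(1)}$, as is seen by counting only the zero coefficients. Also $1-y^2=2\gamma-\gamma^2>\gamma+\gamma^2$. Therefore, with probability tending to 1,

$$|W\setminus H|\ge M^{1-y^2-o(1)}. \tag{14}$$

*Step 4: some peak is missed.* We have $v_l=1/(1+\gamma^2)$ and $y^2<\beta$. For $k\in W$, it follows from (4) that

$$P(\theta_{lk}\ge v_lyL\mid\mathcal G)\ge\tfrac12P(\theta_{lk}\ne0\mid\mathcal G)\ge M^{-\beta+v_ly^2-o(1)}.$$

The product of this bound and the bound (14) is $M^{\gamma^2(1-v_ly^2)-o(1)}$, which tends to infinity. By conditional independence, with probability tending to 1 some $k\in W\setminus H$ has $\theta_{lk}\ge v_lyL$.

The probability that two non-zero coefficients at level $l$ have overlapping supports is at most $CM\pi_l^2=CM^{2\gamma^2-1}$, which tends to 0. Outside that event, choose $t\in\Delta_k$ with $|f(t)|\le\sqrt M$. Then

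$$|g(t)-\tilde g_n(t)|\ge\sqrt M\,\{(1-\gamma)Kv_lyL-1\}.$$

Consequently

$$R_\infty(\tilde g_n)\ge KL\sqrt M\left\{\frac{(1-\gamma)^2}{1+\gamma^2}-o(1)\right\}.$$

Dividing by (13) proves the first assertion. For the second, apply the first along those $n$ for which $R_2(\tilde g_n)\le2R_2^*$. ∎

### A.3. Proof of theorem 3

Let $\rho_j=E|\theta_{jk}-m_{jk}|$. The median does at least as well in absolute error as hard thresholding at $\sqrt{2\log(1/\pi_j)}$. Therefore

$$\rho_j\le\pi_j\{2+\sqrt{2\log(1/\pi_j)}\}. \tag{15}$$

Write $\theta_{jk}=I_{jk}\tau_jG_{jk}$, where the $I_{jk}$ are Bernoulli variables, the $G_{jk}$ are standard normal, and neither depends on $n$. Fix $j$ and let $n\to\infty$, so that $\tau_j\to\infty$.

If $I_{jk}=0$, the odds (4) tend to 0, and eventually $m_{jk}=0$. If $I_{jk}=1$, the odds are infinite or tend to infinity, almost surely. The posterior of $\theta_{jk}-X_{jk}$ then tends to $N(0,1)$, so $m_{jk}-X_{jk}\to0$. Theorem 1, with $X_{jk}$ as the competing estimator, gives $E(\theta_{jk}-m_{jk})^2\le4$. By uniform integrability,

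$$E|\theta_{jk}-m_{jk}+I_{jk}Z_{jk}|\to0,\qquad\rho_j\to\pi_jE|Z|. \tag{16}$$

For a fixed level $q\ge1$, define

$$\Gamma_q=E\Big\|\sum_{j<q}\sum_kI_{jk}Z_{jk}e_{jk}\Big\|_1,\qquad A_{q,n}=\sum_{q\le j<J}\sum_k\rho_j\|e_{jk}\|_1 .$$

Then $\Gamma_q\ge\Gamma_1>0$. By (16) and the triangle inequality,

$$R(\hat g)\le\Gamma_q+A_{q,n}+o(1). \tag{17}$$

For large $j$, the norm $\|e_{jk}\|_1$ is a positive constant multiple of $2^{j(r-1/2)}$. There are two cases.

*Case I* ($\beta>r+\frac12$). By (15), $\sup_nA_{q,n}\to0$ as $q\to\infty$. Condition on $X$, on the $I_{jk}$ with $j<q$, and on the $\theta_{jk}$ with $j\ge q$. The remaining coefficients are then independent normal variables with variances $I_{jk}v_j$, and $v_j\to1$. By (7), $\liminf R^*\ge\Gamma_q$. Compare this with (17) and let $q\to\infty$.

*Case II* ($0<\beta\le r+\frac12$). By (16) and Fatou's lemma, $A_{q,n}\to\infty$ for every $q$. In view of (17) and the convergence of $\sum\pi_j$, it is enough to prove that

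$$R^*\ge\Big(1-2S\sum_{j\ge q}\pi_j\Big)A_{q,n}. \tag{18}$$

For $i=(j,k)$, let $s_i=\operatorname{sgn}(\theta_i-m_i)$ when $\theta_i\ne m_i$. When $\theta_i=m_i$, give $s_i$ a value in $[-1,1]$, depending on $X_i$, for which $E(s_i\mid X_i)=0$. This is possible because $m_i$ is a median.

If $m_i=0$, then $E(|s_i|\mid X_i)\le2P(\theta_i\ne0\mid X_i)$. The same bound holds if $m_i\ne0$, because its right-hand side is then at least 1. Hence $E|s_i|\le2\pi_j$.

Fix $t$, and let $\mathcal I$ be the set of indices with $j\ge q$ and $e_i(t)\ne0$. Put

$$s=\sum_{i\in\mathcal I}\operatorname{sgn}\{e_i(t)\}\,s_i\prod_{i'\in\mathcal I\setminus\{i\}}(1-|s_{i'}|).$$

The sum of the absolute values of these terms is the probability of exactly one success in independent trials with success probabilities $|s_i|$. So $|s|\le1$. Conditional independence gives $E(s\mid X)=0$. Thus, for any estimator of finite risk and almost every $t$,

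$$E|g(t)-\tilde g(t)|\ge E[s\{g(t)-\hat g(t)\}]=\sum_{i\in\mathcal I}\rho_j|e_i(t)|\prod_{i'\in\mathcal I\setminus\{i\}}(1-E|s_{i'}|).$$

The cross-terms vanish because the pairs $(\theta_i,X_i)$ are independent and $Es_i=0$. Each product is at least $1-2S\sum_{j\ge q}\pi_j$. Integrating over $t$ gives (18). ∎

### A.4. Proof of theorem 4

*Upper bound.* Given $X$, let $\theta'$ be an independent copy of $\theta$, and put $g'=\sum\theta_i'e_i$. Given $(X,\theta)$, the median $m_i$ lies weakly between $\theta_i$ and $\theta_i'$ with probability at least $\frac12$. Hence

$$|\theta_i-m_i|\le2E(|\theta_i-\theta_i'|\mid X,\theta).$$

By sign invariance, the distributions of both $\theta-m$ and $\theta-\theta'$ are unchanged by co-ordinatewise changes of sign. The monotonicity and convexity of $\bar F$ therefore give

$$E\,F(g-\hat g)=E\,\bar F(\theta-m)\le E\,\bar F\{2(\theta-\theta')\}=E\,F\{2(g-g')\}.$$

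Finally, $2(g-g')$ is the average of $4(g-\tilde g)$ and $4(\tilde g-g')$. Both have expected loss $E\,F\{4(g-\tilde g)\}$, and the bound follows by convexity.

*Sharpness.* Fix $k\ge2$ and let $\Omega=\{1,\ldots,2k+1\}$. Index the co-ordinates by the $k$-element subsets $A$ of $\Omega$, and define

$$\|u\|=\max_{\omega\in\Omega}\binom{2k}{k-1}^{-1}\sum_{A\ni\omega}|u_A|,\qquad u^\omega_A=I(\omega\in A).$$

Then $\|u^\omega\|=1$. Let $\omega\ne\omega'$ and put $d=(k+1)/(2k)$. The average of $|u^\omega_A-u_A^{\omega'}|$ over the sets containing $\omega$ is $d$, and likewise for $\omega'$. Over the sets containing any third point it is $d(2k-2)/(2k-1)$. So $\|u^\omega-u^{\omega'}\|=d$.

This norm is the maximum of finitely many linear functionals. It therefore embeds isometrically in a finite dimensional space $\mathbb B$ with the maximum norm. Let the $e_A$ be the images of the unit vectors. Every bounded subset of $\mathbb B$ lies within half its diameter of its co-ordinatewise midrange.

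Choose $\omega$ uniformly from $\Omega$, and set

$$\theta_A=\eta_A(b+u_A^\omega/b),\qquad X_A=\theta_A+Z_A .$$

Given $\omega$, this prior is independent and symmetric. Let $b\to\infty$, and let $\mathcal E$ be the event $\max_A|Z_A|\le\sqrt b$. Its complement has probability $O(e^{-b/2})$.

Uniformly on $\mathcal E$, the likelihood ratio of a configuration with an incorrect sign to the true configuration tends to 0. With correct signs, the likelihood ratio between any two values of $\omega$ is $\exp\{O(b^{-1/2})\}$. The posterior probability that $\theta_A=b\operatorname{sgn}(X_A)$ therefore tends to $(k+1)/(2k+1)>\frac12$. For large $b$ we thus have $m_A=\eta_Ab$ on $\mathcal E$, and so $R(\hat g)\ge P(\mathcal E)/b$.

Now estimate $g$ by the midrange of the $2k+1$ points

$$\sum_A\operatorname{sgn}(X_A)(b+u^{\omega'}_A/b)\,e_A,\qquad\omega'\in\Omega .$$

The loss is at most $d/(2b)$ on $\mathcal E$, and it is always $O(b)$. Hence

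$$\liminf_{b\to\infty}\frac{R(\hat g)}{R^*}\ge\frac2d=\frac{4k}{k+1}.$$

Letting $k\to\infty$ completes the proof. ∎

### A.5. Proof of theorem 5

*Part (a).* Use the construction of Section A.1 with $X=x$ fixed. Neither (9) nor (10) needs symmetry of the prior. We have $g-\hat g=T+\sum(\mu_i-m_i)\psi_i$. At most $SJ$ wavelets are non-zero at any point $t$. By (9) and the inequalities of Cauchy–Schwarz and Khintchine,

$$\Big|\sum(\mu_i-m_i)\psi_i(t)\Big|\le\Big\{SJ\sum h_i^2\psi_i(t)^2\Big\}^{1/2}\le\sqrt{3SJ}\;E(\|T\|_\infty\mid U).$$

The posterior risk of $\hat g$ is thus at most $(1+\sqrt{3SJ})\,E\|T\|_\infty$. By (7), that of any $f$ is at least $E\|T\|_\infty$.

*Part (b).* Here $\tau_j^2=2^{-j}$ and $\pi_j=\min(1,2^{1-j})$. For $j\ge3$, the odds (4) equal 1 at $|x|=\lambda_j/\sqrt{v_j}$, where $c\sqrt j\le\lambda_j\le C\sqrt j$. At that value the posterior median is 0. The posterior mean has absolute value $\lambda_j\sqrt{v_j}/2$, and the posterior variance is at most $v_j(1+\lambda_j^2)$.

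By (1),

$$\max_k2^{-j/2}|\psi_{jk}(t)|\ge c\,2^{-j}\sum_k\psi_{jk}(t)^2,$$

and the right-hand side integrates to $c$. Hence there are a point $t_0$ and indices $k_j$ such that the functions $f_j=2^{-j/2}\psi_{jk_j}$ satisfy

$$\sum_{3\le j<J}\lambda_j|f_j(t_0)|\ge cJ^{3/2}.$$

Discard any levels with $f_j(t_0)=0$. On the remaining levels put $x_{jk_j}=\operatorname{sgn}\{f_j(t_0)\}\lambda_j/\sqrt{v_j}$, and set all other data values to 0. Then $\hat g=0$, and its posterior risk is at least

$$E\{g(t_0)\mid X=x\}\ge cJ^{3/2}.$$

It remains to show that the posterior mean has posterior risk at most $CJ$. A coefficient with $x_{jk}=0$ has posterior mean 0 and posterior absolute first moment at most $\pi_j\tau_j$. Together, these coefficients contribute at most

$$\sum_{j<J}2^j\pi_j\tau_j\,C2^{j/2}\le CJ .$$

The rest of the error is $\sum_j\zeta_jf_j$, where the $\zeta_j$ are independent and centred, with variances at most $Cj$.

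Let $\delta$ be the distance from $t$ to $t_0$ on the circle, and let $\kappa$ be a Hölder exponent of $\psi$. We have $|f_j|\le C$ and $|f_j(t)-f_j(t_0)|\le C(2^j\delta)^\kappa$. Also $f_j(t)=0$ when $2^j\delta>C$. Therefore

$$\sum_j|f_j(t)-f_j(t_0)\,I(2^j\delta\le1)|\le C,$$

and so

$$\Big\|\sum_j\zeta_jf_j\Big\|_\infty\le\max_q\Big|\sum_{j\le q}\zeta_jf_j(t_0)\Big|+C\Big(\sum_j\zeta_j^2\Big)^{1/2}.$$

By Doob's inequality, the expectation of the right-hand side is at most $C(\sum_{j<J}j)^{1/2}\le CJ$. The ratio of the posterior risks is thus at least $c\sqrt J$. ∎

## References

Abramovich, F., Amato, U. and Angelini, C. (2004) On optimality of Bayesian wavelet estimators. *Scand. J. Statist.*, **31**, 217–234.

Abramovich, F., Sapatinas, T. and Silverman, B. W. (1998) Wavelet thresholding via a Bayesian approach. *J. R. Statist. Soc.* B, **60**, 725–749.

Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009) On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Reltd Flds*, **143**, 219–238.

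Chipman, H. A., Kolaczyk, E. D. and McCulloch, R. E. (1997) Adaptive Bayesian wavelet shrinkage. *J. Am. Statist. Ass.*, **92**, 1413–1421.

Clyde, M., Parmigiani, G. and Vidakovic, B. (1998) Multiple shrinkage and subset selection in wavelets. *Biometrika*, **85**, 391–401.

Cover, T. M. and Hart, P. E. (1967) Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, **13**, 21–27.

Crouse, M., Nowak, R. and Baraniuk, R. (1998) Wavelet-based statistical signal processing using hidden Markov models. *IEEE Trans. Signal Process.*, **46**, 886–902.

Gravin, N. and Jia, J. (2025) Approximation guarantees of median mechanism in $\mathbb R^d$. In *Proc. 57th ACM Symp. Theory of Computing*. New York: Association for Computing Machinery.

Johnstone, I. M. and Silverman, B. W. (2005) Empirical Bayes selection of wavelet thresholds. *Ann. Statist.*, **33**, 1700–1752.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Berlin: Springer.

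Lian, H. (2007) On posterior distribution of Bayesian wavelet thresholding. *Preprint arXiv:0709.3339*.

Pensky, M. (2006) Frequentist optimality of Bayesian wavelet shrinkage rules for Gaussian and non-Gaussian noise. *Ann. Statist.*, **34**, 769–807.

Ray, K. (2017) Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.*, **45**, 2511–2536.
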